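# The Least Favorable Heteroskedasticity for the Size of Robust t-Tests

Claude

*Autonomous unpublished manuscript*

**Abstract**

The size of a heteroskedasticity robust t-test is a supremum over as many unknown variances as there are observations. We show that a bounded number of them suffices. For every sample size, design and nonnegative quadratic variance estimator, patterns with only $m$ nonzero variances come within $24/(m-4)$ of the size. They determine the smallest valid level $\alpha$ critical value up to a relative error of order $\log(1/\alpha)/m$. Both rates are optimal. This gives a deterministic algorithm, polynomial for each fixed accuracy $\eta$, which returns a valid critical value within a factor $1+\eta$ of the smallest one. Exact computation is NP-hard, even for White's estimator at the 5% level. Under the Exponential Time Hypothesis, the exponent $1/\eta$ in our running time is essentially the best possible.

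## 1. Introduction

The standard errors of Eicker (1963) and White (1980), and refinements such as those of MacKinnon and White (1985), are used mainly to decide whether a coefficient is significant. Their reliability is usually judged by simulating a few patterns of heteroskedasticity. Ahmed and Zaman (2014) objected that the space of patterns is too large for this, and proposed to find the least favorable pattern instead. They did so for the bias, which is linear in the variances, and used the result to recommend a significance test.

The validity of a test, however, depends on its largest null rejection probability, and this probability is far from linear in the variances. Bakirov and Székely (2006) found its maximum for the sample mean, and Ibragimov and Müller (2016) treat two samples. For general designs the closest work is that of Pötscher and Preinerstorfer (2024, 2025). They determine when a valid critical value exists, and compute it by numerical search over the variances. Such a search can miss the maximum, in which case the critical value is too small. Müller and Watson (2022) give sufficient conditions for size control over mixtures of covariance matrices. We know of no general description of the nearly least favorable patterns, and of no polynomial time method guaranteed to find one.

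This paper supplies both. Theorem 1 shows that the worst case is nearly attained with a number of noisy observations that depends on neither the sample size, the regressors nor the estimator. It also covers clustered and serially correlated errors. Theorem 2 turns this into an algorithm with a guarantee, and Theorem 3 shows that its running time cannot be improved substantially.

Sparse approximation followed by enumeration is familiar from Maurey's lemma and from quadratic programming on the simplex (Bomze and de Klerk, 2002; Barman, 2015). Those arguments need a well behaved objective, whereas the rejection probability need not even be continuous in the variances. We use instead a one-sided comparison, in coordinates adapted to the pattern being approximated.

## 2. The Framework

Let $y=X\beta+\varepsilon$, where $X$ is a nonrandom $T\times K$ matrix of rank $K$ and $\varepsilon\sim N(0,\operatorname{diag}(v))$. We call $v\ge0$ a *pattern*. The error of the OLS estimate of the coefficient of interest is $c'\varepsilon$, for a known $c\ne0$. Its variance is estimated by $y'Ay=\varepsilon'A\varepsilon$, where $A$ is positive semidefinite and $AX=0$.

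With residuals $e_t$ and leverages $h_t$, the *EW-type* estimators are $\sum\omega_te_t^2$ with $\omega_t\ge0$. The weights $\omega_t=c_t^2(1-h_t)^{-\ell}$ give White's HC0 for $\ell=0$, HC2 for $\ell=1$ and HC3 for $\ell=2$.

The null rejection probability at critical value $\kappa>0$, the size, and the smallest valid critical value are

$$R(v,\kappa)=P\{(c'\varepsilon)^2>\kappa^2\varepsilon'A\varepsilon\},\qquad S(\kappa)=\sup_{v\ge0}R(v,\kappa),\qquad \kappa^*(\alpha)=\inf\{\kappa:S(\kappa)\le\alpha\}.$$

Define $S_m$ and $\kappa_m^*$ in the same way, using only patterns with at most $m$ nonzero entries.

The function $R$ is invariant to the scale of $v$, and is lower semicontinuous in $v$ by Fatou's lemma. Hence $S$ is unchanged if we require $0<v_t\le U$. By conditioning, $S$ also bounds the rejection probability for independent errors that are scale mixtures of normals, such as Student or Laplace errors.

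Before turning to size, we settle the invariance conjecture of Ahmed and Zaman (their Theorem 3), which has a short proof.

**Proposition 1:** Let $A\neq0$. Among the estimators $s\,y'Ay$, the maximum absolute bias over $0\le v_t\le U$ is minimized at $s=|c|^2/\operatorname{tr}A$. For HC0 and the slope of a simple regression, this is $s=\{1-(1+\text{kurtosis})/T\}^{-1}$.

**Proof:** The bias is $\sum(sA_{tt}-c_t^2)v_t$. The largest upward bias is nondecreasing in $s$, and the largest downward bias is nonincreasing. Their difference is $U(s\operatorname{tr}A-|c|^2)$, so their maximum is smallest where this vanishes. For HC0, $\operatorname{tr}A=\sum c_t^2(1-h_t)$. With one standardized regressor, $c_t=x_t/T$ and $h_t=(1+x_t^2)/T$. ∎

Minimax bias does not control size. Take the three-point design of Ahmed and Zaman with $x=\sqrt{T/2}\,(-1,0,\dots,0,1)'$, and let $v_1=v_T=1$ be the only nonzero variances. With their estimator,

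$$t^2=\frac{(\varepsilon_T-\varepsilon_1)^2}{(1-2/T)(\varepsilon_T+\varepsilon_1)^2}.$$

This exceeds the square of a Cauchy variable, so $P(|t|>2)>0.29$ for every $T>2$.

## 3. Rejection Probabilities of Robust Tests

In this section and the next we allow $\varepsilon\sim N(0,\Sigma(v))$ with $\Sigma(v)=\sum_i v_i\Sigma_i$, for any finite list of positive semidefinite matrices $\Sigma_i$. Heteroskedasticity is the case in which $\Sigma_i$ has a single unit entry on the diagonal.

Let $z$ be standard normal and $\psi(x)=P(z^2>x)$. Craig's (1991) formula is $\psi(x)=\frac2\pi\int_0^{\pi/2}e^{-x/(2\sin^2\theta)}d\theta$. It shows that $\psi$ is convex and that $\psi(x+u)\le\psi(x)e^{-u/2}$ for $u\geq 0$. For $Y\sim N(0,D)$ it gives

[1] $$G(D):=E\psi(|Y|^2)=\frac2\pi\int_0^{\pi/2}\det(I+D/\sin^2\theta)^{-1/2}\,d\theta .$$

Thus $G$ decreases in the semidefinite order. The integrand is log-convex in $D$, so $\Gamma=-\log G$ is concave by Hölder's inequality. Also $\Gamma(0)=0$.

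We use a standard reduction; see, for example, Müller and Watson (2022). Suppose $R(v,\kappa)>0$. On the range of $\Sigma(v)$, the form $Q(\varepsilon)=(c'\varepsilon)^2-\kappa^2\varepsilon'A\varepsilon$ has exactly one positive eigenvalue. Standardizing $\varepsilon$ and diagonalizing gives, on that range,

[2] $$Q=\mu\,(N^2-|Y|^2),\qquad \mu>0,$$

where the scalar $N$ and the vector $Y$ are linear in $\varepsilon$. Under $v$ they are independent, $N$ is standard normal, and $D=\operatorname{Var}Y$ is diagonal and positive definite. Hence $R(v,\kappa)=G(D)$. If $R(v,\kappa)=1$, then $Y$ is absent.

Identity [2] still holds under any pattern supported within the support of $v$, but $N$ and $Y$ may then be correlated. The next lemma shows that the cost is only quadratic in their covariance.

**Lemma 1:** Let $v'$ be supported within the support of $v$. Suppose that under $v'$ we have $\operatorname{Var}N=1$, $\operatorname{Var}Y=D'$ and $\operatorname{Cov}(Y,N)=r$, with $|r|^2\le\delta<1$. Then for $0<\lambda\le1$,

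$$R(v',\lambda\kappa)\ge G\big(\lambda^2D'/(1-\delta)^2\big).$$

**Proof:** Write $\varepsilon=Ng+\varepsilon^\circ$, where $g=E(N\varepsilon)$ and $\varepsilon^\circ$ is independent of $N$. Put $Y^\circ=Y-rN$, which is a function of $\varepsilon^\circ$, and $a=1-|r|^2$. Given $\varepsilon^\circ$, the quadratic

$$z\mapsto Q(zg+\varepsilon^\circ)/\mu=z^2-|zr+Y^\circ|^2$$

has leading coefficient $a$. Its minimum is $-|Y^\circ|^2-(r'Y^\circ)^2/a\ge-|Y^\circ|^2/a$.

The test with critical value $\lambda\kappa$ rejects when $Q_\lambda=\lambda^{-2}(c'\varepsilon)^2-\kappa^2\varepsilon'A\varepsilon$ is positive. We have both $Q_\lambda\ge Q/\lambda^2$ and $Q_\lambda\ge Q$. So the corresponding quadratic for $Q_\lambda$ has leading coefficient at least $a/\lambda^2$ and minimum at least $-|Y^\circ|^2/a$.

The values of $N$ leading to acceptance therefore lie in an interval of half-length $\lambda|Y^\circ|/a$. Among intervals of a given length, the centered one has the largest normal probability. Hence $R(v',\lambda\kappa)\ge G(\lambda^2(D'-rr')/a^2)$, and the monotonicity of $G$ finishes the proof. ∎

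Two further estimates will be needed in Sections 5 and 6.

**Lemma 2:** For $0<\delta<1$, $R(v,(1-\delta)\kappa)\ge\min\{1/2,\,(1+\delta/8)R(v,\kappa)\}$.

**Proof:** We may assume $0<R(v,\kappa)=G(D)\le1/2$. Jensen's inequality gives $\psi(\operatorname{tr}D)\le1/2$, so $\operatorname{tr}D>1/3$ and $\Delta=\det(I+D/\sin^2\theta)\ge4/3$. The determinant is a convex function of a scalar multiplying $D$. Replacing $D$ by $(1-\delta)^2D$ therefore makes it at most $1+(1-\delta)(\Delta-1)\le(1-\delta/4)\Delta$. Now use [1], and Lemma 1 with $v'=v$ and $r=0$. ∎

**Lemma 3:** Let $V$ be a centered normal vector, and let $U$ be any random vector with $E|U|^2\le\gamma E|V|^2$. Then $P(|U|>|V|)\le3\gamma^{1/3}$.

**Proof:** We may take $E|V|^2=1$. Then

$$P(|V|^2\le x)\le e^{1/2}Ee^{-|V|^2/(2x)}\le e^{1/2}(1+1/x)^{-1/2}\le\sqrt{ex}.$$

Also $P(|U|^2>x)\le\gamma/x$. Take $x=\gamma^{2/3}$. ∎

## 4. Maximum Rejection Probability

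We now show that any pattern can be replaced by a sparse one that is almost as unfavorable.

**Theorem 1:** Let $R(v,\kappa)=\rho>0$ and $0<\delta<1$. There is a pattern $\tilde v$ with at most $4+14\log(1/\rho)/\delta$ nonzero entries such that

[3] $$R(\tilde v,(1-\delta)\kappa)\ge\rho,\qquad R(\tilde v,\kappa)\ge\rho^{1/(1-\delta)^2}.$$

Consequently, for every design and estimator, and all $m\ge5$, $\kappa>0$ and $0<\alpha<1$,

[4] $$S_m(\kappa)\le S(\kappa)\le S_m(\kappa)+\frac{24}{m-4},$$

and, if $m>4+14\log(1/\alpha)$,

[5] $$\Big(1-\frac{14\log(1/\alpha)}{m-4}\Big)\kappa^*(\alpha)\le\kappa_m^*(\alpha)\le\kappa^*(\alpha).$$

The proof needs a version of Maurey's lemma that preserves some linear quantities exactly. It uses a dimension count of the kind found in iterated rounding; compare Bansal (2019).

**Lemma 4:** Let $x_i\ge0$, and let $g_i$ be vectors with $|g_i|\le1$ and $\sum x_ig_i=0$. Take $k$ linear functionals of $x$ whose span contains $\sum x_i$. There is $\tilde x\ge0$, with the same values of these functionals, such that $|\sum\tilde x_ig_i|^2\le2\sum x_i$ and $\tilde x$ has at most $\sum x_i+2k$ nonzero entries.

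**Proof of Lemma 4:** Let $J=\{i:x_i<1\}$. Hold the other coordinates and the $k$ functionals fixed, and let the coordinates in $J$ range over $[0,1]$. On this polytope, let $\tilde x$ minimize

$$\Big|\sum_i u_ig_i\Big|^2+2\sum_{i\in J}u_i(1-u_i).$$

Comparison with $u=x$ gives the norm bound.

Suppose $f$ coordinates of $\tilde x$ lie in $(0,1)$. The directions $h$ that move only these coordinates and preserve the functionals form a space of dimension at least $f-k$. On this space the second order condition gives $|\sum h_ig_i|^2\ge2|h|^2$. Sum over an orthonormal basis. The left side is at most the trace of the Gram matrix of these $f$ vectors, so $f\ge2(f-k)$, that is, $f\le2k$. All other nonzero coordinates are at least 1, and $\sum\tilde x_i=\sum x_i$. ∎

**Proof of Theorem 1:** Put $L=\log(1/\rho)$, discard the indices with $v_i=0$, and use [2]. Let $n_i$, $r_i$ and $D_i$ be the values of $\operatorname{Var}N$, $\operatorname{Cov}(Y,N)$ and $\operatorname{Var}Y$ under $\Sigma_i$. Then

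$$\sum v_in_i=1,\qquad\sum v_ir_i=0,\qquad\sum v_iD_i=D .$$

If $L=0$, a single index with $n_i>0$ suffices. So assume $L>0$.

Let $P=\nabla\Gamma(D)$. By [1], $P$ is a weighted average over $\theta$ of $\frac12(\sin^2\theta\,I+D)^{-1}$. It is therefore diagonal, with $P_{jj}\ge1/(2+2D_{jj})$. Concavity gives, for every positive semidefinite $D'$,

[6] $$\Gamma(D')\le L+\operatorname{tr}P(D'-D).$$

Taking $D'=0$ shows that $\operatorname{tr}PD\le L$.

Call coordinate $j$ of $Y$ *large* if $D_{jj}>1$. Since $\rho\le\det(I+D)^{-1/2}$, at most $2L/\log2\le3L$ coordinates are large. For the others, $P_{jj}\ge1/4$.

Let $\bar r_i$ be $r_i$ with its large coordinates removed. Put $p_i=\operatorname{tr}PD_i$ and $q_i=(n_i+p_i/L)/2$. The Cauchy–Schwarz inequality, applied to each remaining coordinate, gives

$$|\bar r_i|^2\le4n_ip_i\le4Lq_i^2 .$$

Also $\sum v_iq_i\le1$. An index with $q_i=0$ contributes nothing to $(N,Y)$, and we discard it.

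Apply Lemma 4 with

$$s=8L/\delta,\qquad x_i=sq_iv_i,\qquad g_i=\bar r_i/(2\sqrt L\,q_i).$$

The functionals to be preserved are $\sum v_in_i$, $\sum v_ip_i$ and the large coordinates of $\sum v_ir_i$. There are at most $2+3L$ of them, and $\sum x_i$ is a combination of the first two.

The pattern $\tilde v_i=\tilde x_i/(sq_i)$ has at most $s+4+6L\le4+14L/\delta$ nonzero entries. Under it $\operatorname{Var}N=1$, and $\tilde D=\operatorname{Var}Y$ satisfies $\Gamma(\tilde D)\le L$ by [6]. The large coordinates of $\operatorname{Cov}(Y,N)$ vanish, so

$$|\operatorname{Cov}(Y,N)|^2=\frac{4L}{s^2}\Big|\sum\tilde x_ig_i\Big|^2\le\frac{8L}{s}=\delta .$$

Lemma 1 with $\lambda=1-\delta$ gives the first part of [3]. With $\lambda=1$ it gives the second, because concavity implies $\Gamma(t\tilde D)\le t\,\Gamma(\tilde D)$ for $t\ge1$.

For [5], take any $\kappa<\kappa^*(\alpha)$ and a pattern with $\rho>\alpha$. Apply the first part of [3] with $\delta=14\log(1/\alpha)/(m-4)$.

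For [4], take any pattern with $0<\rho<1$ and put $\delta=14L/(m-4)$. If $\delta>1/4$, then $\rho\le4\delta\rho=56Le^{-L}/(m-4)<24/(m-4)$. If $\delta\le1/4$, then $(1-\delta)^{-2}-1\le28\delta/9$, and [3] gives

$$\rho-S_m(\kappa)\le\frac{28}{9}\,\delta L\rho=\frac{392\,L^2e^{-L}}{9(m-4)}<\frac{24}{m-4}.\qquad∎$$

Different choices of the $\Sigma_i$ give different models. In each of the following, [4] and [5] hold with the stated patterns in place of the sparse ones.

- If $1\le v_t\le U$, it suffices to use mixtures of $m$ patterns that take only the values $1$ and $U$.
- If errors are arbitrarily correlated within clusters, it suffices to use $m$ independent factors, each confined to one cluster.
- If errors are stationary with arbitrary spectrum, it suffices to use sums of $m$ random sinusoids.

### 4.1. An Example: The Rates Cannot Be Improved

We need a form of the Bakirov–Székely inequality with a remainder. The proof starts from a determinant identity of the kind they use, and ends with an inequality of Wallace (1959).

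**Lemma 5:** Let $\Lambda\ge3$, and let $\xi_j\sim N(0,W_j)$, $j=1,\dots,m$, be independent with $\sum W_j=1$. Then

$$P\Big\{\big(\textstyle\sum\xi_j\big)^2>\Lambda\sum\xi_j^2\Big\}\le\psi(\Lambda)\exp\Big(-\dfrac{\Lambda(\Lambda-3)}4\max\Big\{\dfrac1m,\dfrac{|W|^2}{(1+\Lambda)^2}\Big\}\Big).$$

**Proof:** We may assume that the probability and all $W_j$ are positive. The positive eigenvalue $\mu\le1$ of the standardized form satisfies $\sum p_j=1$, where $p_j=W_j/(\mu+\Lambda W_j)$. Thus $\sum p_j^2$ is at least the maximum in the statement.

Put $w_j=W_j/\mu$ and $a_j=1+x\Lambda w_j$. With $D$ as in [2], the formula for the determinant of a rank one update gives

$$(1-x)\det(I+xD)=\Big(1-\sum\frac{xw_j}{a_j}\Big)\prod a_j=(1-x)\Big(\sum\frac{p_j}{a_j}\Big)\prod a_j .$$

By the weighted arithmetic–geometric mean inequality, $\det(I+xD)\ge\prod a_j^{1-p_j}$ for $x>0$. Hölder's inequality in [1] now bounds the probability by $\prod f_j^{p_j}$, where

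$$f_j=P(z^2>\Lambda w_j\chi^2_\nu),\qquad\nu=1/p_j-1,$$

and $\chi^2_\nu$ is independent of $z$.

The density of $\log(1+z^2/\chi_\nu^2)$ is proportional to $\sinh(u/2)^{-1/2}e^{-(\nu-1/2)u/2}$. Its ratio to the density of $z^2/(\nu-1/2)$ is decreasing, so the first variable is stochastically smaller. Since $1+\Lambda w_j=1/(1-\Lambda p_j)$, we get $f_j\le\psi(u_j)$ with

$$u_j=\Big(\frac1{p_j}-\frac32\Big)\log\frac1{1-\Lambda p_j}=\Lambda+\sum_{k\ge1}(\Lambda p_j)^k\Big(\frac\Lambda{k+1}-\frac3{2k}\Big)\ge\Lambda+\frac{\Lambda(\Lambda-3)}2p_j .$$

Hence $f_j\le\psi(\Lambda)e^{-\Lambda(\Lambda-3)p_j/4}$. ∎

**Proposition 2:** Consider the sample mean with HC0, and let $T\to\infty$. If $\alpha\le0.05$ and $m\ge\log(1/\alpha)$, then

$$\limsup\ \frac{\kappa_m^*(\alpha)}{\kappa^*(\alpha)}\le1-\frac{\log(1/\alpha)}{80m}.$$

At the normal 5% critical value, $\liminf(S-S_m)\ge0.05(1-e^{-0.8/m})$.

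**Proof:** Equal variances and Jensen's inequality give $S(\kappa)\ge\psi(\kappa^2)$. The test rejects when $(\sum\varepsilon_t)^2>\Lambda\sum\varepsilon_t^2$, where $\Lambda=\kappa^2/(1+\kappa^2/T)$. The second claim now follows from Lemma 5.

For the first, define $x\ge3.84$ by $\psi(x)=\alpha$, so that $\kappa^*(\alpha)^2\ge x$. The Mills ratio bound shows that $e^u\psi(u)$ increases for $u\ge1$. It exceeds 1 at $u=3.84$, so $x/2\le\log(1/\alpha)\le x$.

Choose $\kappa$ so that $\Lambda=x-x^2/(40m)$. Then $\Lambda\ge0.95x$, which gives $\Lambda(\Lambda-3)\ge x^2/10$. Also $\psi(\Lambda)\le\alpha e^{x^2/(40m)}$. Lemma 5 gives $S_m(\kappa)\le\alpha$, and $\kappa^2\to x\{1-x/(40m)\}$. ∎

## 5. The Smallest Valid Critical Value – A Guaranteed Computation

We return to diagonal covariance matrices. Theorem 1 allows us to write down a list of patterns, of polynomial length, that is certain to contain a nearly least favorable one. All inputs are taken to be rational.

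**Theorem 2:** Let $0<\alpha<1/2$, $L=\log(1/\alpha)$ and $0<\eta\le1$. There is a deterministic algorithm which either reports correctly that $\kappa^*(\alpha)=\infty$, or returns $\hat\kappa$ with

$$S(\hat\kappa)\le\alpha,\qquad\hat\kappa\le(1+\eta)\kappa^*(\alpha).$$

Its running time is a fixed polynomial in the input length, multiplied by

(a) $(T/\alpha\eta)^{O(L/\eta)}$, for any design and estimator;

(b) $(1/\alpha\eta)^{O(KL/\eta)}$, for EW-type estimators.

**Proof:** *The range of the search.* Let $\kappa_0=\max\{|c_t|/\sqrt{A_{tt}}:c_t\ne0\}$. Patterns with one nonzero entry show that $\kappa^*\ge\kappa_0$, a bound due to Pötscher and Preinerstorfer. If $\kappa_0=\infty$, we stop. Otherwise $E(c'\varepsilon)^2\le\kappa_0^2E\varepsilon'A\varepsilon$ for all $v$, and Lemma 3 gives $\kappa^*\le(3/\alpha)^{3/2}\kappa_0$.

*The check.* Put

$$\delta=\eta/8,\qquad m=\lceil4+14L/\delta\rceil,\qquad\xi=\alpha\delta/30,\qquad M=\lceil1000m/(\delta^2\xi^3)\rceil .$$

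For a trial value $\kappa$, let $\kappa'=(1-\delta)\kappa$ and $d_t=c_t^2+\kappa'^2A_{tt}$. Observations with $d_t=0$ do not affect the test and are dropped.

List all patterns $v_t=k_t/d_t$ with $k_t\in\{0,\dots,M\}$ and at most $m$ nonzero entries. For each, compute $R(v,(1-\delta)^2\kappa)$ to within $\xi$. This needs the eigenvalues of a rational matrix of order at most $m$, and $O(1/\xi)$ values of the monotone integrand in [1]. Say that $\kappa$ *passes* if every computed value is at most $\alpha-2\xi$.

*A value that passes is valid.* Suppose $S(\kappa)>\alpha$. By Theorem 1, $R(v,\kappa')>\alpha$ for some $v$ with at most $m$ nonzero entries. Scale it so that $\sum v_td_t=1$, and put

$$\bar c_t=c_t/\sqrt{d_t},\qquad\bar A_{st}=\kappa'^2A_{st}/\sqrt{d_sd_t},\qquad\zeta_t=\sqrt{d_t}\,\varepsilon_t .$$

Restrict these to the support of $v$, and let $V=(V_0,V_1)=(\bar c'\zeta,\bar A^{1/2}\zeta)$. Then $E|V|^2=1$, and rejection at $\kappa'$ means $|V_0|>|V_1|$.

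Consider any perturbation $U=(U_0,U_1)$ with $E|U|^2\le4m/M$. By Lemma 3, $|U|\le\delta|V|/3$ except with probability $\xi$. On that event, $|V_0|>|V_1|$ implies $|U|\le\delta|V_0|/2$, and so

$$|V_0+U_0|>(1-\delta)|V_1+U_1|.$$

Rounding each $v_td_t$ up to a multiple of $1/M$ adds independent noise of mean square at most $m/M$, which is such a perturbation. So some listed pattern has $R(\cdot,(1-\delta)^2\kappa)>\alpha-\xi$, and $\kappa$ fails.

*A value that fails is not too large.* If $\kappa$ fails, some pattern has $R(\cdot,(1-\delta)^2\kappa)>\alpha-3\xi$. Since $(1+\delta/8)(1-\delta/10)>1$, Lemma 2 gives $S((1-\delta)^3\kappa)>\alpha$.

Now try $\kappa=\kappa_0(1-\delta)^{-j}$ for $j=0,1,\dots$, and return the first value that passes. It is at most $(1-\delta)^{-4}\kappa^*\le(1+\eta)\kappa^*$, and is reached in $O(L/\eta)$ trials. Each list has at most $(1+TM)^m$ patterns. This proves (a).

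*Few regressors.* For an EW-type estimator, $A-\operatorname{diag}(\omega)$ has rank at most $2K$. So the full matrix $\bar A$ equals $\operatorname{diag}(\bar\omega)+F$, where $\bar\omega_t=\kappa'^2\omega_t/d_t$ and $F$ is symmetric of rank at most $2K$.

Retain the observations with $h_t>1/2$, of which there are at most $2K$. For the others, $A_{tt}\ge\omega_t/4$. Hence the vectors $(\bar c_t,\bar\omega_t,\text{row }t\text{ of }F)$ have entries bounded by 4, and they lie in a space of dimension at most $2K+2$. By the usual volume bound, a greedy net divides them into $O(M)^{2K+2}$ classes of diameter at most $1/(4M)$ in the maximum norm. Retain $m$ members of each class, or all of them if there are fewer.

Any support of size at most $m$ can be mapped one-to-one to retained observations, respecting the classes and fixing the high leverage points. This changes entries of $\bar c$ by at most $1/(4M)$, and entries of $\bar A$ by at most $3/(4M)$. Since $\|A_1^{1/2}-A_2^{1/2}\|^2\le\|A_1-A_2\|$ for positive semidefinite matrices, it perturbs $V$ by at most $m/M$ in mean square. Together with the rounding, $E|U|^2\le4m/M$, which was allowed above. It therefore suffices to list patterns on the retained observations. This proves (b). ∎

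## 6. Limits to Computation for Arbitrary Regressors

The least favorable pattern for the bias can be read off from the signs of $T$ numbers. No such shortcut is to be expected for the size. Recall that the Exponential Time Hypothesis (ETH) says that 3SAT requires time exponential in the number of variables.

**Theorem 3:** Fix a rational $\alpha\in(0,0.05]$ and one of HC0, HC2 and HC3. Let the input be a design matrix of bit length $\langle X\rangle$.

(a) Deciding whether $S(\kappa)>\alpha$ for a given $\kappa$ is NP-hard. Unless P = NP, $\kappa^*(\alpha)$ cannot be approximated within a factor $1+\eta$ in time polynomial in $\langle X\rangle$ and $1/\eta$.

(b) Under ETH, it cannot be so approximated in time $f(\eta)\langle X\rangle^{O(\eta^{-p})}$, for any $p<1$ and any computable $f$.

Rescaling an estimator only rescales $\kappa^*$, so the theorem also covers HC1 and the estimator of Proposition 1.

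We use known results on systems of $k$ variables with $O(k)$ constraints, each involving two variables, over an alphabet of size $n$. The task is to distinguish satisfiable systems from those in which every assignment violates a fixed positive fraction of the constraints. For a suitable fraction:

- The task is NP-hard, by the PCP theorem (see Dinur, 2007).
- Under ETH it cannot be done in time $f(k)n^{O(k^p)}$ with $p<1$ (Guruswami et al., 2024, Theorems 1.2 and 4.1; sharpened by Bafna et al., 2025).

Expander replacement (Dinur, 2007, Section 4) bounds the degree, changing the size and the fraction only by constant factors. We then subdivide each constraint by a vertex whose labels are the allowed pairs.

Both results therefore hold for the following problem, with constants $d$ and $\gamma>0$. We are given a simple graph with $k$ vertices and degrees at most $d$. Vertex $j$ has a nonempty label set $I_j$; these sets are disjoint and have total size $n$. Each edge $e=jj'$ has a map $\pi_e$ on $I_j\cup I_{j'}$, and is satisfied by labels $i,i'$ if $\pi_e(i)=\pi_e(i')$. Either some labeling satisfies all edges (the YES case), or every labeling violates at least $\gamma k$ edges (the NO case). By taking disjoint copies, we may assume that $k$ is large.

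**Proof of Theorem 3:** We encode the problem in an idealized test, and then realize that test in a regression. The encoding leads to a quadratic program on the simplex, in the spirit of Motzkin and Straus (1965).

*Step 1: An idealized test.* Define $\Lambda>3$ by $\psi(\Lambda)=\alpha$. Let $s>d$ be an integer constant, to be chosen large. Using distinct coordinate vectors $u$, assign to $i\in I_j$ the unit vector

$$a_i=s^{-1/2}\Big(\sum_{l=1}^{s-\deg j}u_{j,l}+\sum_{e\ni j}\pm u_{e,\pi_e(i)}\Big),$$

with opposite signs at the two ends of each edge. Let $\rho_{ii'}=a_i'a_{i'}$. For labels of one vertex, $1-d/s\le\rho_{ii'}\le1$. For labels of different vertices, $\rho_{ii'}=-1/s$ if they satisfy an edge joining those vertices, and $\rho_{ii'}=0$ otherwise.

For independent $\xi_i\sim N(0,w_i)$ with $\sum w_i=1$, define

$$F(w,y)=P\Big\{\big(\textstyle\sum\xi_i\big)^2>\Lambda(1-y)\big|\sum\xi_ia_i\big|^2\Big\}.$$

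Let $W_j=\sum_{i\in I_j}w_i$ and $\tau=|W|$, so that $\tau^2\ge1/k$. Put $b_0=(\Lambda-3)/2$. We consider only $0\le y\le2b_0/k$.

*Step 2: Diffuse patterns.* We claim that for small $\tau$,

[7] $$F(w,y)=\alpha+\Lambda|\psi'(\Lambda)|\,\{y+J(w)\}+O(\tau^3),$$

with constants depending only on $\alpha$, where

$$J(w)=\sum_{i,i'}w_iw_{i'}\,\phi(\rho_{ii'}),\qquad\phi(\rho)=\tfrac12(\Lambda+1)\rho^2-(\Lambda-1)\rho .$$

Let $\Lambda'=\Lambda(1-y)$. Let $C$ be the covariance matrix of $\sqrt{\Lambda'}\sum\xi_ia_i$, and let $r$ be its covariance with $\sum\xi_i$. Then $\operatorname{tr}C=\Lambda'$, and

$$|r|^2=\Lambda'\sum w_iw_{i'}\rho_{ii'}\le\Lambda\tau^2,\qquad\operatorname{tr}C^2=\Lambda'^2\sum w_iw_{i'}\rho_{ii'}^2\le2\Lambda^2\tau^2 .$$

The nonzero eigenvalues of the standardized quadratic form are those of $\begin{pmatrix}1&-r'\\ r&-C\end{pmatrix}$. Their sum is $1-\Lambda'$, and their sum of squares is $1-2|r|^2+\operatorname{tr}C^2$. The positive one solves $\mu=1-r'(\mu I+C)^{-1}r$, which has a root in $[1/2,1]$ for small $\tau$. So $\mu=1-|r|^2+O(\tau^3)$, and the matrix $D$ of [2] satisfies

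$$\operatorname{tr}D=\Lambda'+(\Lambda-1)|r|^2+O(\tau^3),\qquad\operatorname{tr}D^2=\operatorname{tr}C^2+O(\tau^3).$$

For $Y\sim N(0,D)$, the variable $|Y|^2-\Lambda$ has mean $\operatorname{tr}D-\Lambda=O(\tau^2)$, variance $2\operatorname{tr}D^2$, and fourth moment $O(\tau^4)$. The second order Taylor expansion of $\psi$ at $\Lambda$ has error $O(|x-\Lambda|^3)$ on all of $x\ge0$. Taking expectations, and using $\psi''(\Lambda)=|\psi'(\Lambda)|(\Lambda+1)/(2\Lambda)$, gives [7].

*Step 3: The quadratic program.* We have $\phi(1)=-b_0$, $\phi'(1)=2$ and $b_1:=\phi(-1/s)>0$. Take $s$ so large that $\phi\le-b_0$ on $[1-d/s,1]$ and $b_1d\le b_0/2$. Let $B$ be $b_0I$ minus $b_1$ times the adjacency matrix, so that $B\succeq(b_0/2)I$.

Choose labels independently with probabilities $w_i/W_j$, arbitrarily if $W_j=0$. Let $q_e$ be the probability that edge $e$ is violated. Then

[8] $$J(w)\le-W'BW-2b_1\sum_{e=jj'}W_jW_{j'}q_e\le-b_0\tau^2/2 .$$

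The first inequality is an equality if $w$ uses one label per vertex.

By the Neumann series, the entries of $B^{-1}\mathbf 1$ lie in $[1/b_0,2/b_0]$. Put $J_0=1/(\mathbf 1'B^{-1}\mathbf 1)\le b_0/k$ and $W^*=J_0B^{-1}\mathbf 1$. The entries of $W^*$ sum to one and lie in $[1/(2k),2/k]$. Moreover,

$$W'BW=J_0+(W-W^*)'B(W-W^*).$$

In the YES case, placing the weights $W^*$ on a satisfying labeling gives $J=-J_0$, with $\tau^2\le2/k$.

In the NO case, $\sum q_e\ge\gamma k$. Call $j$ *light* if $W_j<1/(4k)$. If at least $\gamma k/(2d)$ vertices are light, then $W'BW\ge J_0+b_0\gamma/(64dk)$. Otherwise the edges with no light end have $\sum q_e\ge\gamma k/2$, so $2b_1\sum W_jW_{j'}q_e\ge b_1\gamma/(16k)$. Hence, for a constant $\gamma_1\in(0,b_0]$ and every $w$,

[9] $$J(w)\le-J_0-\gamma_1/k .$$

*Step 4: The gap.* Put $y_1=J_0+\gamma_1/(3k)$ and $y_2=J_0+2\gamma_1/(3k)$. In the YES case, [7] gives $\sup_wF(w,y_1)>\alpha$ for large $k$. We show that in the NO case

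[10] $$\sup_wF(w,y_2)\le\alpha-\gamma_2/k$$

for a constant $\gamma_2>0$.

If $\tau^2\le8/k$, this follows from [7] and [9].

If $\tau^2>8/k$, then [8] gives $y_2+J\le-b_0\tau^2/4$. So [7] gives the bound for $\tau\le\tau_0$, where $\tau_0$ depends only on $\alpha$.

Finally let $\tau>\tau_0$. For $i\in I_j$, let $a_i^\circ$ be the unit vector proportional to $\sum_lu_{j,l}$, so that $|a_i-a_i^\circ|^2\le2d/s$. By Lemma 3, for $0<\zeta<1$,

$$\Big|\sum\xi_ia_i\Big|^2\ge(1-\zeta)^2\Big|\sum\xi_ia_i^\circ\Big|^2=(1-\zeta)^2\sum_j\Big(\sum_{i\in I_j}\xi_i\Big)^2,$$

except with probability $3\{2d/(s\zeta^2)\}^{1/3}$. For large $k$ we have $y_2\le\zeta$. Then $F(w,y_2)$ is at most this exceptional probability plus the bound of Lemma 5 at $(1-\zeta)^3\Lambda$, with $|W|$ replaced by $\tau_0$. As $\zeta\to0$, the latter bound has a limit of at most

$$\alpha\exp\{-\Lambda(\Lambda-3)\tau_0^2/(4(1+\Lambda)^2)\}<\alpha .$$

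Choose $\zeta$ small, and then $s$ large. Then $F(w,y_2)$ is below $\alpha$ by a constant, which proves [10].

*Step 5: The regression.* Let $H=(ns)^7$. We build an integer matrix $Z$ with rows $z_t$.

- For each label $i$, include $H$ *main* rows equal to $\sqrt s\,a_i\otimes\mathbf 1_H$. The sum of all main rows in column $l$ is $Hn_l$, for an integer $|n_l|\le n$.
- For each column $l$, with coordinate vector $u_l$, include $H^4$ *auxiliary* rows equal to $Hu_l$ and $H^4+n_l$ equal to $-Hu_l$.

Then $Z$ has full column rank and $Z'\mathbf 1=0$. Let $X$ consist of $\mathbf 1$ and a rational basis of the orthogonal complement of $(\mathbf 1,Z)$. This takes time polynomial in $n$. We test the intercept, for which

$$c=\mathbf 1/T,\qquad e_t=z_t'(Z'Z)^{-1}Z'\varepsilon,\qquad1-h_t=z_t'(Z'Z)^{-1}z_t>0 .$$

For $\ell=0,1,2$ we have, in operator norm,

$$\sum_t|z_t|^{-2\ell}z_tz_t'=2H^{6-2\ell}\{I+O(1/H)\},$$

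because the main rows contribute at most $nH(sH)^{1-\ell}\le H^{3-\ell}$. Put $Y=Z'\varepsilon/\sqrt{sH}$ and $b=sH^{1-2\ell}(2H^6)^{\ell-1}$. It follows that, uniformly in $\varepsilon$,

$$T^2\,\varepsilon'A\varepsilon=b\,|Y|^2\{1+O(1/H)\}.$$

Split $\mathbf 1'\varepsilon=N_1+N_2$ and $Y=Y_1+Y_2$ into their main and auxiliary parts. Up to scale, $(N_1,|Y_1|)$ is the pair used in Step 1, with $w_i$ the total variance on the rows of label $i$. Setting the auxiliary variances to zero gives, in the YES case,

[11] $$\sqrt b\,\kappa^*(\alpha)\ge\sqrt{\Lambda(1-y_1)}-o(1/k).$$

It remains to show that the auxiliary variances cannot raise the size appreciably. Let $\Pi$ be the orthogonal projection onto vectors of the form $a\otimes\mathbf 1_H$. For any pattern,

$$EN_2^2=\frac sH\,E|Y_2|^2,\qquad E|\Pi Y_2|^2=\frac1H\,E|Y_2|^2,\qquad E|Y_2|^2\le E|Y|^2 .$$

By Lemma 3, both $|N_2|$ and $|\Pi Y_2|$ are at most $H^{-1/4}|Y|$, except with probability $O(H^{-1/6})=o(1/k)$. On that event $|Y_1|\le(1+H^{-1/4})|Y|$, since $Y_1=\Pi Y-\Pi Y_2$. So for $\kappa$ near $\sqrt\Lambda$, rejection at $\kappa/\sqrt b$ implies $|N_1|>(\kappa-o(1/k))|Y_1|$. With [10], this gives in the NO case

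[12] $$\sqrt b\,\kappa^*(\alpha)\le\sqrt{\Lambda(1-y_2)}+o(1/k).$$

The thresholds in [11] and [12] can be computed to the required accuracy in polynomial time, and their ratio exceeds $1+\gamma_3/k$ for a constant $\gamma_3>0$. The two cases are therefore distinguished by deciding whether $S(\kappa)>\alpha$ at a rational $\kappa$ with $\sqrt b\,\kappa$ between the thresholds. They are also distinguished by approximating $\kappa^*$ with $\eta=\gamma_3/(3k)$. Both parts now follow from the quoted results. ∎

## 7. Conclusions

The least favorable heteroskedasticity can be found for the size of a robust test, as well as for the bias of its variance estimator, to any fixed accuracy. To determine the smallest valid critical value within a factor $1+\eta$, it suffices to let order $\log(1/\alpha)/\eta$ observations be noisy. In general this many are needed, and under ETH no method is substantially faster than searching through them. This also answers the objection to simulation studies: an explicit list of patterns, of polynomial length, is enough to certify a test against all of them.

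The results have limits. They concern normal errors and their scale mixtures. We have not optimized the constants, and the algorithm is too slow for routine use at high accuracy. The hard designs of Section 6 have many regressors and leverages close to one. Theorem 2(b) shows that a growing number of regressors is necessary for Theorem 3(b).

Two questions remain open. One is whether, for a fixed number of regressors, the running time can be made polynomial in $1/\eta$. The other is whether Theorem 1 extends to Wald tests of several restrictions.
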